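# A Sharp Cone Condition for Pattern Recognition by Reflection

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Albert [2] proposed a rule for learning to distinguish two classes, $X_0$ and $X_1$, from independent observations. It stores one hyperplane and one point on it, and corrects an error by a translation or a reflection. He proved that its error probability tends to zero under four main restrictions: the dimension is finite, the classes are bounded, their convex hulls are a positive distance apart, and their facing boundaries have probability zero. He asked for an extension to infinite dimensions, and doubted that a simple change of the rule could remove the last restriction.

We show that the rule succeeds for *every* distribution on the classes in each of two cases:

(i) the dimension is finite and some hyperplane classifies perfectly;

(ii) the space is a separable Hilbert space, and the classes are bounded, with convex hulls a positive distance apart.

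Success means that the probability of an observation falling strictly on the wrong side tends to zero, uniformly in the initial state. A random initial direction disposes of ties.

Both cases follow from one condition on the cone generated by $X_0-X_1$, and this condition is sharp. Any convex cone that violates it contains, after an arbitrarily small linear perturbation, a linearly separable problem on which the rule fails. In particular, neither the gap nor the boundedness can be dropped from (ii).

The same method gives a probabilistic form of the Motzkin–Schoenberg reflection theorem, for strictly solvable infinite systems of homogeneous inequalities satisfying the cone condition.

**2. Mathematical formulation.** Let $H$ be a real separable Hilbert space, and let $X_0,X_1$ be disjoint Borel subsets of $H$. The observations $Z_1,Z_2,\dots$ are independent, with a common law $\mu$ carried by $X_0\cup X_1$. The class of each observation is disclosed after a guess has been made. We write $y^\pm=\max(\pm y,0)$.

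For $x_0\in X_0$ and $x_1\in X_1$, the unit vector
$$d(x_0,x_1)=d(x_1,x_0)=(x_0-x_1)/\|x_0-x_1\|$$
is called a *chord*. For two points of the same class we put $d=0$. Let $\nu$ be the law of $d(Z_1,Z_2)$, and let $\Gamma$ be the cone of finite nonnegative combinations of chords.

A direction $\xi$ orders a pair of points wrongly when it has a negative inner product with their chord. For a finite set $W$ of times, the worst such violation is
$$V(\xi,W)=\max_{i,j\in W,\ i\ne j}\,(\xi,d(Z_i,Z_j))^- .$$

**3. The assumptions.** Both assumptions concern the sets alone. Nothing further is asked of $\mu$.

ASSUMPTION A. There is a unit vector $u$ with $(u,x_0-x_1)>0$ for all $x_0\in X_0$, $x_1\in X_1$.

ASSUMPTION B. There are finitely many unit vectors $e_1,\dots,e_q$ and a number $0<\gamma\le1$ such that $\max_l\,(e_l,v)\ge\gamma\|v\|$ for every $v\in\Gamma$.

Assumption A holds whenever an open or closed half-space contains $X_0$ and misses $X_1$. Assumption B says that $0$ is not in the weak closure of the unit vectors of $\Gamma$. It is automatic in finite dimensions: take an orthonormal basis and its negative.

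If the convex hulls are at distance $g>0$, there is a unit vector $u$ with $(u,x_0-x_1)\ge g$ throughout. If the classes are also bounded, B holds with $q=1$ and $e_1=u$. Thus cases (i) and (ii) are both covered.

Albert's boundary condition is a serious restriction, especially in infinite dimensions. It excludes every pair of finite classes. It also excludes every problem in a reproducing kernel Hilbert space that contains a function equal to $1$ on one class and $0$ on the other, since every pattern then lies on a separating hyperplane.

**4. The procedure.** A *state* is a pair $(\xi,w)$, with a unit *normal* $\xi$ and an *anchor* $w\in X_0\cup X_1$. The initial state $(\xi_0,w_0)$ is arbitrary. Albert obtains it from the first two consecutive observations of different classes, taking their chord as normal and the later one as anchor.

An *error* at time $n$ is the event
$$E_n=[Z_n\in X_0,\ (\xi_{n-1},Z_n-w_{n-1})<0]\ \cup\ [Z_n\in X_1,\ (\xi_{n-1},Z_n-w_{n-1})>0].$$

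*The estimation rule.*

(1) If there is no error, the state is unchanged.

(2) If there is an error and $Z_n$ is in the class of the anchor, then $\xi_n=\xi_{n-1}$ and $w_n=Z_n$. We call this a *shift*.

(3) If there is an error and $Z_n$ is in the other class, then $w_n=Z_n$ and
$$\xi_n=\xi_{n-1}+sd,\qquad d=d(Z_n,w_{n-1}),\qquad s=-2(\xi_{n-1},d)>0 .$$
We call this a *turn of size $s$ along $d$*. It is a reflection, so $\|\xi_n\|=1$.

*The guessing rule.* Guess $X_0$ or $X_1$ according as $(\xi_{n-1},Z_n-w_{n-1})$ is positive or negative. Ties are treated in Theorem 2.

Reflection in violated inequalities goes back to Agmon [1] and to Motzkin and Schoenberg [8], who proved termination for a finite system whose solution set has an interior. Athreya, Burdzy and Duarte [3] prove this for any order of the reflections. Polyak [10] and Kolobov, Reich and Zalas [7] treat infinitely many constraints, again with an interior solution. They add an overshoot to each projection, chosen from a known radius or from a divergent series.

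In learning theory, Dasgupta, Kalai and Monteleoni [5] analyze the reflection update for the uniform distribution on a sphere. Burchard, Chambers and Dranovski [4] study random reflections when no solution exists. In case (ii), Novikoff's theorem [9] bounds the number of errors of a different rule, the perceptron, whose corrections do not shrink with the violation. A reflection can be arbitrarily small, so convergence of the normals does not by itself show that errors become rare.

The lemmas are proved in the Appendix. Each proof ends with a list of the lemmas and theorems it uses.

**5. The main results.**

THEOREM 1. *Under Assumptions A and B, for every $\mu$,*
$$\lim_{n\to\infty}\ \sup_{(\xi_0,w_0)}\Pr[E_n]=0 .$$

The idea is to look backward from a turn. Lemma 3 finds an earlier normal that nearly satisfies all the recent chords, relative to its distance from the present normal. Repetition on longer and longer windows produces a configuration that Assumption B forbids.

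PROOF. Fix $\epsilon>0$. We first show that for given $L\ge2$ and $\delta>0$ there is an $N$ for which the following holds with probability at least $1-\epsilon$, from any initial state:

(∗) If a turn occurs in $W=(N,N+L]$, there is a turn at some time $1\le a\le N$ with $V(\xi_a,W)<\delta\|\xi_{N+L}-\xi_a\|$.

Choose $N_0$ so that the probability in Lemma 3 is at most $\epsilon/2$ from $N_0$ on. By Lemma 1, for large $N$ the first turn falls in $(N-N_0,N+L]$ with probability at most $\epsilon/2$. If it falls later, (∗) is vacuous. If it falls earlier, apply Lemma 3 to the process restarted at that turn. Outside an event of probability $\epsilon/2$, this gives a time $a\le N$, no earlier than the first turn, at which the inequality holds. Replacing $a$ by the last turn at or before it proves (∗).

Take $\delta_0$ and $K$ from Lemma 4, and fix $L_0\ge2$. Given $L_k$, use Assumption A to choose $\gamma_k>0$ so that, with probability at least $1-\epsilon$, all chords among $L_k$ observations have $(u,d)\ge\gamma_k$. Put $L_{k+1}=L_k+N$, where $N$ comes from (∗) with $L=L_k$ and $\delta=\delta_0\gamma_k$.

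Let $n\ge L_K$, $W_k=(n-L_k,n]$ and $p_0=\xi_n$. Outside an event of probability $2K\epsilon$, the chords from $W_k$ have $(u,d)\ge\gamma_k$ for each $k<K$, and a turn in $W_0$ implies turns at times $a_k\in W_k\setminus W_{k-1}$, $1\le k\le K$, such that $p_k=\xi_{a_k}$ satisfies
$$V(p_k,W_{k-1})<\delta_0\gamma_{k-1}\|p_0-p_k\| .$$

Let $0\le i<k<m\le K$. Every turn in $(a_k,n]$ uses an anchor installed at or after $a_k$. Hence $p_i-p_k=\sum s_td_t$, where $s_t>0$ and the $d_t$ are chords from $W_k\subset W_{m-1}$. Taking the inner product with $u$ gives $\sum s_t\le\|p_i-p_k\|/\gamma_{m-1}$. Therefore
$$(p_m,p_i-p_k)\ge-\delta_0\|p_0-p_m\|\,\|p_i-p_k\|,$$
which Lemma 4 excludes. So a turn occurs in $W_0$ with probability at most $2K\epsilon$.

With $\beta$ as in Lemma 1, it follows that $\Pr[E_n]\le2K\epsilon+\beta_{L_0}$ for all $n\ge L_K$ and all initial states. Since $K$ depends on neither $\epsilon$ nor $L_0$, the theorem follows. q.e.d. (L1, L3, L4)

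Because the convergence is uniform, the procedure recovers from arbitrary damage.

COROLLARY. *Under A and B, the proportion of errors in the first $n$ trials tends to zero with probability one. This remains true if the state is replaced by arbitrary states, without knowledge of future observations, at a set of times of density zero.*

PROOF. Choose $N$ with $\sup\Pr[E_N]\le\epsilon$. Let $I_t$ indicate that the undisturbed procedure, started from the actual state at time $t-N$, errs at time $t$. Its conditional mean at time $t-N$ is at most $\epsilon$. The strong law for bounded martingale differences, in each residue class modulo $N$, gives $\limsup n^{-1}\sum_{t\le n}I_t\le\epsilon$. The indicator of $E_t$ differs from $I_t$ only on a set of density zero. q.e.d. (T1)

A wrong guess is either an error or a tie. The next theorem deals with ties.

THEOREM 2. *The probability of a wrong guess at time $n$ tends to zero in each of the following cases.*

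(a) *A and B hold, and ties are assigned to the class of the anchor. The initial normal is $g/\|g\|$, where $g$ is a Gaussian vector with injective covariance, independent of $w_0$ and of the observations.*

(b) *The classes are bounded, their convex hulls are a positive distance apart, and every hyperplane that weakly separates them up to a $\mu$-null set has $\mu$-measure zero. The initial state and the treatment of ties are arbitrary.*

Part (a) covers the four-point example on which Albert's original guessing rule fails. His assumptions imply those of (b), so (b) is the extension that he asked for.

PROOF. (a) Given $w_0$ and the observations, $\xi_n=O\xi_0$ with $O$ in a finite set of orthogonal operators, and $w_n$ lies in a finite set. For each such $O$ and each $v\ne0$, $\Pr[(Og,v)=0]=0$. Hence, almost surely, a tie occurs only when $Z_{n+1}=w_n$, and the guess is then right.

(b) Here $(u,d)$ is bounded away from zero on all chords. The sizes of the turns therefore have a finite sum, and $\xi_n$ converges to a unit vector $\xi_\infty$.

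By Theorem 1, any subsequence has a further subsequence along which the mass strictly on the wrong side of the $n$th hyperplane tends to zero almost surely. Let $\theta$ be a limit point of the bounded sequence $(\xi_n,w_n)$ along it. By Fatou's lemma the hyperplane $(\xi_\infty,z)=\theta$ weakly separates the classes up to a null set, so it has measure zero. Any point off this hyperplane is eventually off the hyperplanes converging to it, so their measures tend to zero. Thus the probability of a tie tends to zero. q.e.d. (T1)

We turn to the classical relaxation method. Let $Z_n$ be independent and identically distributed in a Borel set $X$ of unit vectors, let $\lambda>0$, and put
$$\xi_n=\xi_{n-1}+\lambda\,(\xi_{n-1},Z_n)^-Z_n .$$
With $Z_n$ a normalized pattern multiplied by its label, the case $\lambda=2$ is the update of [5].

THEOREM 3. (a) *Suppose that $(u,x)>0$ on $X$ for some $u$, and that the convex cone generated by $X$ satisfies B. If $\lambda=2$, then $\Pr[(\xi_{n-1},Z_n)<0]\to0$, uniformly in $\xi_0$.*

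(b) *For each $\lambda\ne2$ this fails for some $\xi_0$ and some $X$ of at most two points in an open half-plane.*

PROOF. (a) We may take $\|\xi_0\|=1$. Put $d(z,z')=z$ and call every correction a turn. There are no shifts. The proofs of Lemmas 1, 2 and 4 and of Theorem 1 apply with the anchors omitted, as do Steps 1–3 of Lemma 3. A turn at time $\tau$ is now along $Z_\tau$, so in Step 4 we may take $i=\tau$. Then every ratio $\lambda_k$ defined there tends to $1$ in probability, which already contradicts Step 2.

(b) If $\lambda<1$, a single violated inequality stays violated. If $\lambda\ge1$ and $\lambda\ne2$, choose $0<c<1$ with $c^2\lambda^2\ge4(\lambda-1)$. Let $m>0$ and $b\ge0$ be the roots of $t^2-c\lambda t+\lambda-1$. Take equally likely unit vectors $x_1,x_2$ with $(x_1,x_2)=-c$.

If the inner products of $\xi$ with $x_1,x_2$ are $(-1,b)$, a correction changes them to $m(b,-1)$. By symmetry, exactly one inequality is violated at all times. q.e.d. (L1–L4)

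Finally we show that Assumption B is sharp.

THEOREM 4. *Let $\Gamma'$ be any convex cone in $H$ that violates B. There are a bounded linear operator $\mathcal T$ arbitrarily close to the identity, a countable set $X_0$ of unit vectors in $\mathcal T\Gamma'$, and a law $\mu$ such that, with $X_1=\{0\}$, Assumption A holds but*
$$\limsup_{n\to\infty}\Pr[E_n]>0$$
*under Albert's initialization. The failure persists when the points of $X_0$ are replaced by suitable positive multiples whose convex hull is a positive distance from $X_1$.*

Assumption B is preserved by bounded invertible linear maps. So Theorems 1 and 4 give a characterization. Let $\Gamma'$ be a convex cone on whose nonzero elements some continuous linear functional is positive. Then $\Gamma'$ satisfies B if and only if $\Pr[E_n]\to0$ for every problem whose chords lie in an image of $\Gamma'$ under such a map.

The example is an infinite chain of layers. Turns in each layer create violations in the layer below, which is observed more often. Rare observations far up the chain thus keep the lowest layer making errors.

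PROOF. Throughout, $C$ denotes absolute constants.

*Step 1: the construction.* There are finite *layers* $M_j$ of $m_j$ points and finite *reservoirs* $R_j$ of $n_j$ points, for $j\ge1$, and one further point $x_*$. The points of $M_j\cup R_{j-1}$ have *rank* $j$, where $R_0=\emptyset$, and $x_*$ has rank $0$.

Put $\epsilon_1=1/4$ and $\epsilon_{j+1}=\epsilon_j'/2$, with $\epsilon'$ as in Lemma 5. Put $\eta_j=\kappa\epsilon_{j+1}$, where $\kappa>0$ is sufficiently small. Give each of $M_j$ and $R_{j-1}$, if nonempty, total probability $\eta_j$, spread evenly. Give the origin probability $1/2$, and $x_*$ the remainder.

Let $\bar\eta_j\le4\eta_j$ be the probability of the ranks $\ge j$, and put $r_j=2\eta_j/(1+2\bar\eta_j)^2$. Choose integers $\ell_j\ge\max(\ell_*(\epsilon_j),\epsilon_j^{-2})/r_j$. Then choose $m_j$ large enough for Lemma 5 with $(\epsilon,r,\ell,\ell')=(\epsilon_j,r_j,\ell_j,\ell_{j+1})$.

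With $m_0=0$, choose a decreasing sequence $c_j>0$ and numbers $a_j>0$ such that
$$m_jc_j^2\le\eta_j\quad(j\ge1),\qquad a_j(m_j+m_{j+1})\le\eta_{j+1}^2c_{j+1}^2\quad(j\ge0).$$
The $n_j$ will be large perfect squares, chosen last.

The points are to be unit vectors with the following inner products, all other pairs being orthogonal:

| Pair | Inner product |
|---|---|
| $M_j$ and $M_{j+1}$ | $-a_j$ |
| $M_j$ and $R_j$ | $-c_j/\sqrt{n_j}$ |
| $x_*$ and $R_j$ | $-c_j/\sqrt{n_j}$ |
| $x_*$ and $M_j$ | $a_{j-1}$ |

Whatever the $n_j$, this Gram matrix is within $C\sqrt\kappa$ of the identity in Hilbert–Schmidt norm.

Since $\Gamma'$ violates B, it contains a unit vector as nearly orthogonal as we please to any finite set. Hence it contains a sequence whose Gram matrix is equally close to the identity. By polar decomposition, an operator $\mathcal T$ with $\|\mathcal T-I\|\le C\sqrt\kappa$ carries this sequence to vectors with the prescribed inner products. These form $X_0$.

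The Gram matrix is invertible, so the values $(u,x)$, $x\in X_0$, can be any square summable family. Take $(u,x)=1/b_j$ on rank $j$, with $b_j>0$ increasing rapidly. After normalizing $u$, this gives Assumption A.

With positive probability Albert's initial state is $(x_*,0)$. We start from that state.

*Step 2: the dynamics.* Write $f(x)=(\xi,x)$. A turn along $x\ne x_*$ has size $s=2f(x)^-$ and raises $f(x)$ by $s$. It lowers $f(x')$ by $s|(x,x')|$ for each $x'\ne x,x_*$. We call this decrease a *push*.

Let $G_j$ be the sum of $f^-$ over $M_1\cup\dots\cup M_j$. A turn of size $s$ in these layers removes $s/2$ from $G_j$ and adds at most $s/4$. Let $S_k$ be the total size of the turns in $M_k$ during a given period. Then
$$S_1+\dots+S_j\le4\,\big(G_j(\text{start})-G_j(\text{end})+I_j\big),\tag{5.1}$$
where $I_j$ is the total push on these layers from turns outside them.

Induction over the successive turns now gives three facts.

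- All turns in all layers have total size at most $12\sum m_jc_j^2\le1/2$, by (5.1) applied to all layers together.
- Each point of $R_j$ therefore receives a total push of at most $c_j/(2\sqrt{n_j})$. It turns at most once, with size between $2c_j/\sqrt{n_j}$ and $3c_j/\sqrt{n_j}$, and is then called *spent*.
- $f(x_*)\ge1-3\sum c_j^2>0$, so $x_*$ never turns.

Cut the observations into *rounds*, each ending with an observation of $0$. Every round starts with $(\xi,w)\ge0$. If the anchor is $0$, the first point with $f<0$ causes a turn. Once the anchor is in $X_0$ there are only shifts. The final $0$ then causes a turn along the remaining point of the round with least $f$, if that value is negative.

So a round has at most two turns, along distinct points occurring in it. The round $(x,0)$ produces a turn whenever $f(x)<0$.

A round containing $x$ is a *visit* to $x$. It is *clean* if $x$ occurs once and all its other points of $X_0$ have lower rank. We shall use the following consequence:

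(R) If a clean visit to $x$ starts with $f(x)<0$ and has no turn along $x$, it has a turn of lower rank and of size at least $2f(x)^-$.

These properties persist if the points of rank $j$ are multiplied by $b_j$, because the chords are unchanged and $b_j$ is increasing. Nothing else about the rounds will be used. The rescaled points lie on a hyperplane missing $0$, so the last assertion of the theorem will follow with the first.

Let the rounds take place at the times of a Poisson process of rate one. The clean visits to the points $x$ of a given rank $j$ are then independent Poisson processes, with rates $2\mu(x)/(1+2\bar\eta_j)^2$. Their total rate on $M_j$, or on $R_{j-1}$, is $r_j$. All visits to $x$ have rate at most $2\mu(x)$. Hence unclean visits have at most $C\eta_j$ times the rate of clean ones.

*Step 3: the stages.* Put $t_1=0$ and $t_{J+1}=t_J+n_J^2$, and require $n_k\ge24t_k/a_{k-1}$ for all $k$. Put
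$$g_{jJ}=\prod_{k=j}^{J-1}a_km_{k+1}\le1,\qquad \omega_J=\eta_J^2c_J^2g_{1J}.$$
Let $A_J$ be the event that at time $t_J$:

(1) at most $2t_J$ rounds have occurred;

(2) $R_1,\dots,R_{J-1}$ are spent;

(3) $f\le\omega_J$ on $M_1\cup\dots\cup M_{J-1}$, and $G_{J-1}\le\omega_{J+1}/2$.

Condition (1) implies that no layer $M_k$ with $k\ge J$ has turned by time $t_J$. Indeed, before the first such turn, a point of $M_k$ receives a push of at most $a_{k-1}/2$ from below and at most $12t_J/n_k\le a_{k-1}/2$ from $R_k$. Its value of $f$ is thus still nonnegative. Consequently, on $A_J$, at time $t_J$,
$$|f|\le\eta_J^2c_J^2g_{jJ}\ \text{ on } M_j\ \ (j\le J),\qquad G_J\le\omega_{J+1}/2 .\tag{5.2}$$

From now on we condition on a history in $A_J$ and let $n=n_J\to\infty$. All estimates are uniform in that history and in the later $n_k$.

We claim that $A_{J+1}$ has conditional probability tending to one. Divide $(t_J,t_{J+1}]$ into intervals of length $\sqrt n$. With probability tending to one, each interval has at most $2\sqrt n$ rounds and contains the round $(x,0)$ for every $x\in M_1\cup\dots\cup M_J$, and the whole period contains $(x,0)$ for every $x\in R_J$. Then (1) and (2) hold for $J+1$, and $M_{J+1}$ does not turn.

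In each interval, the turns in the first $J$ layers have total size at least twice the starting value of $G_J$, while $I_J=O(n^{-1/2})$. By (5.1), $G_J$ is at least halved, up to $O(n^{-1/2})$. So $G_J\le\omega_{J+1}$ throughout, and $G_J=o(1)$ at the end.

The total size of the turns along a point equals the push it receives plus the net change of its $f$. Each point of $M_J$ receives at least $2c_J^2$. By (5.2) and downward induction, the turns along each point of $M_j$ have total size at least
$$\big(2-(J-j+1)\eta_J^2-o(1)\big)c_J^2g_{jJ}>0 .$$
Thus every such point turns. After its last turn it has $f\le\sup G_J\le\omega_{J+1}$. This proves the claim.

*Step 4: errors during a stage.* Restart the clock at $t_J$ and write $r=r_{J+1}$. Let $T\sim\eta_Jn/r$ be a multiple of $\ell_1\cdots\ell_{J+1}$, and put $\varphi_j=2c_J^2g_{jJ}\,r/n$. By (5.2), both $G_J$ and the values of $|f|$ on $M_j$ are initially at most $\eta_J\varphi_jT$.

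For $1\le j\le J$, let $\varphi_jY_j(t)$ be the push that a point of $M_j$ receives from rank $j+1$ during $(0,t]$. Since the earlier reservoirs are spent,
$$Y_{j-1}(t)=S_j(t)/(m_j\varphi_j)\qquad(2\le j\le J),$$
where $S_j(t)$ refers to $(0,t]$. The same formula defines $Y_0$. Using the notion of steadiness defined before Lemma 5, we prove by downward induction that
$$Y_j\text{ is }(2\epsilon_{j+1},\ell_{j+1})\text{-steady on }[0,T],\qquad j=J,\dots,0.\tag{5.3}$$

*The case $j=J$.* Let $N$ count the clean visits to $R_J$. It is a Poisson process of rate $r$, so $N/r$ is $(\epsilon_{J+1},\ell_{J+1})$-steady. By (5.1), $S_J\le C\eta_J$. Hence each turn in $R_J$ adds between $1/r$ and $(1+C\eta_J)/r$ to $Y_J$. There are four other sources of difference between $Y_J$ and $N/r$.

- Unclean visits to $R_J$ have expected number at most $C\eta_JrT$.
- So do clean visits to spent points, since the expected number of spent points of $R_J$ is at most $4t_J+CrT\le C\eta_Jn$.
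- Clean visits that fail to turn an unspent point number $O(\sqrt n)=o(T)$, by (R) and the bound $1/2$ on all turns in layers.
- The push from $M_{J+1}$ is at most $a_J/2\le\eta_J\varphi_JT$.

Thus $Y_J-N/r$ has expected total variation at most $C\eta_JT\le\epsilon_{J+1}T$, as required.

*From $j$ to $j-1$.* Put $U=m_j\varphi_jT$ and $S'=S_1+\dots+S_{j-1}$, the sizes being summed over $(0,T]$. By (5.3), $EY_j(T)\le2T$. Two applications of (5.1) give
$$ES_j\le CU,\qquad ES'\le4(\eta_JU+a_{j-1}m_{j-1}ES_j)\le C\eta_jU .$$

For a round and a point $x\in M_j$, define the *nominal* turn size to be $2f(x)^-$, evaluated at the start of the round, if the round is a clean visit to $x$. Otherwise let it be $0$. Let $\Delta$ be the sum, over rounds and points, of the absolute differences between actual and nominal sizes.

Clean visits contribute at most $S'$ to $\Delta$. If $x$ does not turn, this follows from (R). If it turns, the difference is twice the push from an earlier turn of lower rank in that round. In particular, the nominal sizes have expected sum at most $CU$.

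In an unclean visit, the turn along $x$ has size at most $2f(x)^-$, evaluated at the start, plus twice the push from an earlier turn in the round. We bound these terms separately.

- The terms $2f(x)^-$ have expected sum at most $C\eta_jU$, by comparison of the rates of clean and unclean visits.
- The terms due to pushes from below sum to at most $S'$.
- A push from above comes from a first turn along some $x'$ of rank $j+1$, of size $2f(x')^-$. A round contains both $x'$ and a point of $M_j$ with probability at most $8\eta_j\mu(x')$. The round $(x',0)$ has probability $\mu(x')/2$ and produces the same push. So these pushes have expected sum at most $16\eta_j\varphi_jEY_j(T)$.

Hence $E\Delta\le C\eta_jU$. The total push on $M_j$ from below is also at most $S'$.

The processes $F_x=f(x)/\varphi_j$, $x\in M_j$, therefore satisfy the hypotheses of Lemma 5, with input $Y_j$ and with the clean visits as Poisson processes. Their initial values and perturbations have average expected size at most $C\eta_jT\le\epsilon_j'T$. The output $Y'$ is thus $(\epsilon_j,\ell_j)$-steady. The expected total variation of $Y_{j-1}-Y'$ is at most $E\Delta/(m_j\varphi_j)\le\epsilon_jT$. This proves (5.3).

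*Step 5: conclusion.* Choose $n_1,n_2,\dots$ in turn, so large that Step 4 applies, $T\ge t_J$, and $\Pr[A_{J+1}\mid A_J]\ge1-2^{-J-1}$. Since $A_1$ is certain, $\Pr[A_J]\ge1/2$ for all $J$.

On $A_J$, the process $Y_0$ is $(1/2,\ell_1)$-steady. So the expected number of its blocks that contain a turn is at least $T/(2\ell_1)$. The expected number of errors by time $t=t_J+T$ is therefore at least $t/(8\ell_1)$, for every $J$.

The number of observations by time $t$ has second moment $O(t^2)$. If $\Pr[E_n]$ tended to zero, the expected number of errors by time $t$ would thus be $o(t)$, a contradiction. q.e.d. (L5)

Theorem 1 is uniform in the initial state, but its proof supplies no rate. We have not determined how the rate depends on $\mu$.

**6. Acknowledgments.** The monotonicity of $(u,\xi_n)$ is Theorem 1 of [2]. Lemma 2 below adapts the use of consecutive observations in the proof of Theorem 3 there. Step 4 of Lemma 3 rests on an idea of Motzkin and Schoenberg [8]: reflections in hyperplanes through a limit point cannot bring one nearer to it. The dependence of finite termination on the relaxation parameter, which Theorem 3(b) illustrates, was studied by Goffin [6].

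## APPENDIX: Lemmas

LEMMA 1. *Let $\beta_n$ be the supremum, over initial states, of the probability that $E_n$ occurs with no turn before time $n$. Then $\beta_n\to0$.*

PROOF. Before the first turn, the normal and the class of the anchor are fixed. A shift at time $j$ requires $Z_j$ to be strictly more extreme, along that normal, than all earlier observations of that class. By exchangeability this has probability at most $1/j$. So such a shift occurs in $[n-\ell,n)$ with probability at most $\ell/(n-\ell)$.

The probability of no error in $[n-\ell,n)$ followed by an error at $n$ is at most $\max_{0\le h\le1}h(1-h)^\ell\le1/\ell$. Take $\ell=\lfloor\sqrt n\rfloor$. q.e.d.

LEMMA 2. *Let $v>0$ and $\pi=\nu\{d:(\xi_0,d)\le-v\}$. The probability that $\|\xi_t-\xi_0\|<v/2$ for all $t\le3k$ is at most $(1-\pi^2)^k$.*

PROOF. Call three consecutive observations $z_1,z_2,z_3$ *forcing* if both $d(z_1,z_2)$ and $d(z_3,z_2)$ have inner product at most $-v$ with $\xi_0$. Conditioning on $z_2$ and using Jensen's inequality, we see that this has probability at least $\pi^2$.

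Suppose that the normal stays at distance less than $v/2$ from $\xi_0$ during a forcing triple. Both chords are then violated by more than $v/2$ throughout. One of $z_1,z_2$ must be an error, and it becomes the anchor. The next observation causes a turn of size greater than $v$, which is impossible within that ball. Now consider $k$ disjoint triples. q.e.d.

LEMMA 3. *Assume A, and fix $L\ge2$ and $\delta>0$. Let $W=(N,N+L]$. Let $D_N$ be the event that a turn occurs in $W$ and*
$$V(\xi_t,W)\ge\delta\|\xi_{N+L}-\xi_t\|\quad\text{for all }0\le t\le N .$$
*Then $\Pr[D_N]\to0$, uniformly in the initial state.*

PROOF. Suppose that $\Pr[D_N]\ge\epsilon>0$ along a sequence $N\to\infty$, with initial states depending on $N$. Let $a$ be uniform on $\{0,\dots,N\}$ and independent of the observations. Put $Q=\Pr[\,\cdot\mid D_N]$. The symbols $O_P$ and $o_P$ refer to $Q$ as $N\to\infty$.

Two principles will be used repeatedly. First, $Q\le\Pr/\epsilon$. Second, under $Q$ the time $a$ is still uniform and independent of the observations, so translating it by a fixed integer changes probabilities by $o(1)$. By a union bound, an $O_P$ or $o_P$ statement at time $a$ then holds at any random time $a+O_P(1)$. We call this *translation*. Such a time lies in $[0,N]$ with probability tending to one.

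Put
$$p=\xi_{N+L},\qquad r_t=\|p-\xi_t\|,\qquad V_t=V(\xi_t,W),\qquad \psi_t=(u,p-\xi_t).$$
Each turn strictly increases $(u,\xi)$. So $\psi_t$ is nonincreasing, and on $D_N$
$$0<\psi_t\le r_t\le V_t/\delta\qquad(t\le N).\tag{A.1}$$

*Step 1: turns are frequent, and the three scales are comparable.* Let $\mathcal G$ be generated by $a$, by $Z_1,\dots,Z_a$, and by the observations in $W$. Then $\xi_a$ and $V_a$ are $\mathcal G$-measurable. Given $\mathcal G$, the observations $Z_{a+1},\dots,Z_N$ are independent with law $\mu$ under $\Pr$.

Let $\pi=\nu\{d:(\xi_a,d)^-\ge V_a\}$. Each vector $d(Z_i,Z_j)$ entering $V_a$ has law $\nu$ and is independent of $\xi_a$. Hence $\Pr[\pi\le\eta]\le L^2\eta$ for every $\eta>0$. By Lemma 2, the first time $\sigma>a$ with $\|\xi_\sigma-\xi_a\|\ge V_a/2$ satisfies $\sigma-a=O_P(1)$.

Let $\tau_1<\tau_2<\cdots$ be the turns after $a$. By translation, each $\tau_k$ is $a+O_P(1)$. So is the last turn at or before $a$, because the intervals $(a-\ell,a]$ and $(a,a+\ell]$ have asymptotically the same probability of containing no turn.

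Thus the turns within $O_P(1)$ of $a$ are along chords between observations within $O_P(1)$ of $a$. By Assumption A, the largest value of $1/(u,d)$ over such chords is $O_P(1)$. It follows that
$$V_a\le2\|\xi_\sigma-\xi_a\|=O_P(\psi_a-\psi_\sigma).\tag{A.2}$$
With (A.1), this shows that the ratio of any two of $\psi_a,r_a,V_a$ is $O_P(1)$.

*Step 2: the scale decays.* We claim that for every $\theta>0$,
$$\lim_{k\to\infty}\limsup_{N\to\infty}Q[\psi_{a+k}\ge\theta\psi_a]=0,\tag{A.3}$$
and that the same holds with $r$ in place of $\psi$.

Given $\eta>0$, (A.2) supplies $\ell$ and $0<c<1$ with $Q[\psi_{a+\ell}>(1-c)\psi_a]\le\eta$ for large $N$. Consider $m$ consecutive blocks of length $\ell$. By translation and Markov's inequality, with probability at least $1-2\eta-o(1)$, at least half of them reduce $\psi$ by the factor $1-c$. Since $\psi$ is monotone, (A.3) follows. The bound in probability on $r_{a+k}/\psi_{a+k}$ is asymptotically the same for every $k$, which gives the statement for $r$.

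*Step 3: a new chord is unlikely to have $|(p,d)|$ of the current scale.* Fix $j\ge2$ and $0<c<C$, and let $d=d(Z_{a+1},Z_{a+j})$. We claim that
$$Q[\,cV_a\le|(p,d)|\le CV_a\,]\to0 .\tag{A.4}$$
By Step 1, the same then holds with $r_a$ in place of $V_a$. The difficulty is that $p$ depends on $d$.

First fix the observations and a vector $d'$. The times $t\le N$ with $c\psi_t\le|(p,d')|\le C\psi_t$ form an interval. All but its last $k$ members satisfy $\psi_{t+k}\ge(c/C)\psi_t$. Integrating over $d'$ with respect to $\nu$, and using (A.3) and Step 1, we obtain
$$\nu\{d':cV_a\le|(p,d')|\le CV_a\}=o_P(1)\quad\text{for all }0<c<C.\tag{A.5}$$

Now fix $\eta>0$, and a compact set $K$ with $\nu(K)\ge1-\eta$. When $V_a>0$, partition
$$\{d'\in K:|(\xi_a,d')|\le(C+1/\delta)V_a\}$$
into cells of diameter at most $c\delta/4$, on each of which $(\xi_a,d')$ varies by at most $cV_a/4$. This can be done $\mathcal G$-measurably with at most $m$ cells, where $m$ is nonrandom and independent of $N$. On $D_N$, (A.1) shows that $(p,d')$ varies by at most $cV_a/2$ on each cell.

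Given $\mathcal G$, and provided $a+j\le N$, the vector $d$ has law $\nu$ under $\Pr$. So it falls outside $K$, or in a cell of mass at most $\eta/m$, with probability at most $2\eta$. Apart from these exceptions, $D_N$ and the event in (A.4) place $d$ in a cell of mass greater than $\eta/m$ on which
$$cV_a/2\le|(p,d')|\le2CV_a .$$
By (A.5), this has $Q$-probability $o(1)$. The upper limit in (A.4) is thus at most $2\eta/\epsilon$, and $\eta$ is arbitrary.

*Step 4: each turn covers almost all of the distance to $p$.* Put $\lambda_k=r_{\tau_k}/r_{\tau_k-1}$. Consider the turn at $\tau=\tau_k$, $k\ge2$, of size $s$ along $d$. Its anchor was installed at a time $i$ with $\tau_{k-1}\le i<\tau$, so $d=d(Z_i,Z_\tau)$. Since the normals are unit vectors,
$$r_\tau^2-r_{\tau-1}^2=-2s\,(p,d).$$

We have $s\,(u,d)\le\psi_{\tau-1}$, so $s=O_P(\psi_{\tau-1})$. Also
$$|(p,d)|\le s/2+r_{\tau-1}=O_P(\psi_{\tau-1})=O_P(r_{i-1}).$$
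Step 3, translated to time $i-1$, improves this to $(p,d)=o_P(r_{i-1})$. Therefore
$$\lambda_k^2-1=o_P(r_{i-1}/r_{\tau-1}).\tag{A.6}$$
The ratio on the right is $1$ if there was a shift between the two turns. It is $1/\lambda_{k-1}$ otherwise.

Fix $0<\theta<1$. On the event $[\lambda_1\ge\theta]$, (A.6) shows successively that $\lambda_2,\dots,\lambda_k$ tend to $1$ in probability. Hence, for every $k$,
$$\limsup Q[\lambda_1\ge\theta]\le\limsup Q[r_{a+k}\ge\theta r_a/2].$$
By Step 2, $\lambda_1=o_P(1)$. By translation, $\lambda_k=o_P(1)$ for every $k$.

Returning to (A.6), we see that a shift between two consecutive turns has probability tending to zero. Apply this to the last turn at or before $a$ and its successor. It follows that
$$Q[\text{shift at time }a+1]\to0.\tag{A.7}$$

*Step 5: the anchors cannot cluster.* Let $\mathcal S_t$ be the set of points that would cause a shift from the state at time $t$. For fixed $m\ge1$, the variables $1[Z_{t+m}\in\mathcal S_t]-\mu(\mathcal S_t)$ have mean zero under $\Pr$, and are uncorrelated at lags $m$ and more. Their average over $t\le N$ tends to zero in mean, under $\Pr$ and hence under $Q$. The case $m=1$ and (A.7) give $E_Q\,\mu(\mathcal S_a)\to0$. Therefore
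$$Q[Z_{a+m}\in\mathcal S_a]\to0\quad\text{for every }m\ge1.\tag{A.8}$$

Write $z_k=Z_{\tau_k}$, $\xi^k=\xi_{\tau_k}$ and $s_k=\|\xi^{k+1}-\xi^k\|$. For any fixed range of $k$, with probability tending to one, the $z_k$ alternate in class and $\xi^{k+1}=\xi^k+s_kd(z_k,z_{k+1})$. Since $\lambda_{k+1}=o_P(1)$, we have $s_k=(1+o_P(1))r_{\tau_k}$, and so $s_{k+1}=o_P(s_k)$. For $j>k$,
$$|(\xi^{k+1},z_j-z_{j+1})|\le\big(\|\xi^{k+1}-\xi^j\|+s_j/2\big)\|z_j-z_{j+1}\|=o_P(s_k).$$
Summing gives $(\xi^{k+1},z_m-z_{k+1})=o_P(s_k)$ for $m>k$.

Suppose that $z_k$ and $z_m$ are both in $X_0$. Then $(\xi^{k+1},z_k-z_{k+1})=\tfrac12s_k\|z_k-z_{k+1}\|$. By (A.8) and translation, with probability tending to one,
$$0\le(\xi^k,z_m-z_k)\le s_k\Big(\|z_m-z_k\|-\tfrac12\|z_k-z_{k+1}\|+o_P(1)\Big).\tag{A.9}$$

Call a block of $\ell$ times *good* if it contains at least three turns and all its observations lie in $K_0\cup K_1$, where $K_0\subset X_0$ and $K_1\subset X_1$ are compact. Choose $\ell$ by Step 1, and then $K_0,K_1$ by inner regularity of $\mu$, so that $(a,a+\ell]$ is good with $Q$-probability at least $1/2-o(1)$. Let $b>0$ be the distance between $K_0$ and $K_1$.

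Among $M$ consecutive blocks, at least $M/4$ are good with probability at least $1/3-o(1)$. When the classes alternate, each good block supplies an index $k$ with $z_k\in K_0$ and $z_{k+1}\in K_1$. By (A.9), these points $z_k$ are at mutual distances at least $b/3$, except with probability $o(1)$. For large $M$ this contradicts the compactness of $K_0$. q.e.d. (L2)

LEMMA 4. *Assume B. There are $\delta_0>0$ and $K$ for which no unit vectors $p_0,\dots,p_K$ have all of the following properties: $p_i-p_k\in\Gamma$ for $i<k$; $\rho_m=\|p_0-p_m\|>0$ for $m\ge1$; and*
$$(p_m,p_i-p_k)\ge-\delta_0\rho_m\|p_i-p_k\|\qquad(0\le i<k<m\le K).$$

PROOF. Put $\delta_0=\gamma^2/8$, $\Lambda=4/\gamma^2$ and $v_k=p_0-p_k$. We bound $K$, supposing that such vectors exist. The last property says that
$$\|p_i-p_m\|^2\le\|p_k-p_m\|^2+2\delta_0\rho_m\|p_i-p_k\|.\tag{A.10}$$

For $1\le k<m$ we have $\|p_k-p_m\|\ge\rho_m/2$. This follows from the triangle inequality if $\rho_k\ge2\rho_m$, and from (A.10) with $i=0$ otherwise. By B, some $(e_l,v_m-v_k)$ is at least $\gamma\rho_m/2$. Dividing a cube in $\mathbb R^q$ into small cubes, we find that any interval $[\rho,\Lambda\rho]$ contains at most $n_0=(4\Lambda/\gamma+1)^q$ of the $\rho_k$. We can thus retain at least $K/n_0$ indices whose $\rho_k$ differ pairwise by factors greater than $\Lambda$.

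If $i<k<m$ and $\rho_k,\rho_m\le\rho_i/4$, then (A.10) gives $9/16\le1/4+5\delta_0/8$, which is false. So each retained index is followed by at most one retained index with smaller $\rho$. Hence at least half of them form a sequence along which $\rho$ increases.

For $k<m$ in that sequence,
$$(v_k,v_m)=\tfrac12\rho_k^2-(p_m,v_k)\le\Big(\frac1{2\Lambda}+\delta_0\Big)\rho_k\rho_m=\frac{\gamma^2}4\rho_k\rho_m .$$
Suppose that $h$ of the unit vectors $v_k/\rho_k$ have inner product at least $\gamma$ with the same $e_l$. The squared norm of their sum gives $h^2\gamma^2\le h+h^2\gamma^2/4$, so $h\le2/\gamma^2$. Consequently $K\le4qn_0/\gamma^2$. q.e.d.

DEFINITION. Let $T$ be a multiple of $\ell$. A nondecreasing process $Y$ with $Y(0)=0$ is *$(\epsilon,\ell)$-steady* on $[0,T]$ if
$$\sum_{k=1}^{T/\ell}E\,\big|Y(k\ell)-Y((k-1)\ell)-\ell\big|\le\epsilon T .$$

LEMMA 5. *For each $0<\epsilon<1$ there are $\epsilon'\in(0,\epsilon)$ and $\ell_*=\ell_*(\epsilon)$ with the following property. Fix $r>0$ and positive integers $\ell\ge\ell_*/r$ and $\ell'$. Let $m$ be sufficiently large, and then let $T$ be a sufficiently large multiple of $\ell\ell'$.*

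*Let $N_1,\dots,N_m$ be independent Poisson processes of rate $r/m$ relative to a filtration. Let $Y,F_i,e_i$ be adapted, right continuous and of finite variation, with*
$$dF_i=-dY+2F_i(t-)^-\,dN_i+de_i .$$
*Suppose that $Y$ is $(\epsilon',\ell')$-steady and that $m^{-1}\sum_iE\big(|F_i(0)|+\|e_i\|\big)\le\epsilon'T$, where $\|e_i\|$ is the total variation on $[0,T]$. Then*
$$Y'(t)=\frac2m\sum_i\int_{(0,t]}F_i(s-)^-\,dN_i(s)$$
*is $(\epsilon,\ell)$-steady.*

PROOF. *The ideal process.* Let $\Phi$ start at $y$, decrease at unit speed, and be replaced by its absolute value at the points of a Poisson process of rate one. From a zero it returns to zero after time $2\mathcal E$, with $\mathcal E$ standard exponential. After the first zero, its zeros thus form a Poisson process of rate $1/2$. We need three facts:
$$E|\Phi(t)|\le(|y|-t)^++4,\qquad E\Phi(t)^-\le e^{-t}y^-+1,\tag{A.11}$$
and, uniformly for $|y|\le K/2$ and $t\ge K$, as $K\to\infty$,
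$$E\Phi(t)^-\to\tfrac12\quad\text{with}\quad E(\Phi(t)^-)^2\le C.\tag{A.12}$$

Before the first zero, $|\Phi(t)|\le|y|+2\mathcal E-t$, where $\mathcal E$ is the first Poisson point. Afterward it is at most the time since the last zero. This gives the first bound.

Next, $\Phi(t)^-$ is at most the time since the last Poisson point, or $y^-+t$ if there has been none. This gives the second bound and the second moment.

Finally, for $y=0$ we have $E\Phi(t)^-=te^{-t}+\frac12\int_0^tve^{-v}dv\to\frac12$. In general the first zero comes by time $|y|+2\mathcal E$, and (A.12) follows.

*Comparison.* Let $K$ be large, and put $\epsilon'=K^{-2}$, $\ell_*=K^2$ and $\alpha=r/m$. Take $m$ so large that $\alpha\ell\le1$ and $\alpha\ell'\le\epsilon'$. Let $h$ be a multiple of $\ell$ with $K\le\alpha h\le K+1$.

For $s=0,\ell,\dots,T-h-\ell$, let $\Phi_{is}$ be the ideal process driven by $N_i$ and started from $F_i(s)$ at time $s$. Multiplying its time and values by $\alpha$ gives the process above. Let $\delta_{is}$ be the supremum of $|F_i-\Phi_{is}|$ on $[s,s+h+\ell]$. Write $\operatorname{Av}$ for the operation $(\ell/T)\sum_s m^{-1}\sum_iE$.

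Taking absolute values does not increase distances. So $\delta_{is}$ is at most the variation of $e_i$ on this window, plus the sum of the absolute increments of $Y(t)-t$ over the pieces into which $N_i$ cuts it, the last piece being allowed to end anywhere.

Split these pieces along the blocks of length $\ell'$. An uncut block contributes at most the absolute value of its own increment. A cut block contributes at most that amount plus $2\ell'$. The expected number of cut blocks is at most $CK$, and each block meets at most $Ch/\ell$ windows. Hence
$$\operatorname{Av}\alpha\delta_{is}\le CK\epsilon'+CK\alpha\ell'\le C/K.\tag{A.13}$$

*Most starting values are moderate.* By (A.11),
$$E\min(\alpha|F_i(s)|,K)\le E\alpha|F_i(s)|-E\alpha|F_i(s+h)|+4+E\alpha\delta_{is},$$
$$E\alpha F_i(s+h)^-\le e^{-K}E\alpha F_i(s)^-+1+E\alpha\delta_{is}.$$
Sum these over $s$. The boundary terms have $s<h$, where $|F_i(s)|\le|F_i(0)|+Y(h)+\|e_i\|$. For large $T$, this bound has average expectation at most $3\epsilon'T$. So the boundary terms contribute at most $CK\epsilon'$ to the averages, and
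$$\operatorname{Av}1[\alpha|F_i(s)|>K/2]\le C/K,\qquad \operatorname{Av}\alpha F_i(s)^-\le C.\tag{A.14}$$

*The output.* Consider the increment of $Y'$ over $(s+h,s+h+\ell]$. By (A.13), replacing $F_i$ by $\Phi_{is}$ changes it by at most $C\ell/K$ in mean, on average over $s$. After this replacement, the $m$ contributions are independent given the past at time $s$.

An index with $\alpha|F_i(s)|\le K/2$ contributes a conditional mean $(1+o(1))\ell/m$ and a conditional variance at most $C\ell/(m^2\alpha)$, by (A.12). Here $o(1)$ refers to $K\to\infty$. The sum over these indices has standard deviation at most $C\sqrt{\ell/r}\le C\ell/K$.

Any other index contributes a conditional mean of at most $(2\ell/m)(1+e^{-K}\alpha F_i(s)^-)$. By (A.14), these indices and their contributions are negligible on average. Thus the blocks after time $h$ contribute $o(1)T$ to the sum defining steadiness.

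Each jump of $N_i$ removes a negative part that only the initial value, $Y$ or $e_i$ can have created. Hence
$$Y'(h)\le\frac2m\sum_i\big(|F_i(0)|+Y(h)+\|e_i\|\big),$$
and the blocks before time $h$ contribute at most $C\epsilon'T$. Taking $K$ large in terms of $\epsilon$ completes the proof. q.e.d.
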